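# Sharp Limits of Value Learning through Tree Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Xie and Xu (2019) combine Monte Carlo Tree Search (MCTS) with nearest neighbor regression to learn the Lipschitz optimal value function of a deterministic Markov decision process on $[0,1]^d$. They give an upper bound of $\widetilde O(\varepsilon^{-(d+4)})$ samples and a lower bound of $\widetilde\Omega(\varepsilon^{-(d+2)})$. The lower bound uses discount factor $\gamma=0$, so it does not measure the cost of planning.

We determine how far their guarantee can be improved. With $K$ actions, high dimension and a long horizon, the minimax sample complexity is
$$\Big((1+o(1))\sqrt{\tfrac{e}{8\pi d}}\;\tfrac{\ln K}{(1-\gamma)\varepsilon}\Big)^{d}.$$
Full-width search with nearest neighbor regression is best run at depth about $d/\ln K$. Its error is then asymptotically twice the optimum. A randomized search removes this factor, and a matching lower bound shows that nothing does better. We also give bounds in every dimension. For fixed $d$ and $K$, the complexity is $\widetilde\Theta\big(((1-\gamma)\varepsilon)^{-(d+2)}\big)$.

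## 1. Introduction

Systems such as AlphaGo Zero (Silver et al. 2017) alternate between two operations. Tree search improves value estimates at selected states, and supervised learning extends them to all states. Shah, Xie and Xu (2019) analyze this loop for a Markov decision process (MDP) with deterministic transitions and bounded random rewards. Their only smoothness assumption is that the optimal value function is Lipschitz.

Their bounds differ by a factor $\varepsilon^{-2}$, and they leave the dependence on the other parameters open. That dependence is where search matters: as we show, one step of lookahead already gives the best exponent of $\varepsilon$. We therefore ask three questions.

- What does planning cost, beyond regression?
- Does deep search save samples, and how deep should it be?
- By how much can an arbitrary algorithm beat fixed-depth search with nearest neighbors?

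### 1.1. Our contributions

Write $\tau=1/(1-\gamma)$ and
$$\Lambda=\sqrt{\frac{e}{8\pi d}}\cdot\frac{\tau\ln K}{\varepsilon}.$$

**The sharp constant.** Suppose $d\to\infty$ and $\tau/d\to\infty$, with $\tau/\varepsilon$ polynomial in $d$. The least budget $T$ that achieves uniform error $\varepsilon$ is as follows (Corollary 1).

| Learner | $T^{1/d}$, up to a factor $1+o(1)$ |
|---|---|
| One-step lookahead | $\frac{2d}{e\ln K}\,\Lambda$ |
| Full-width search at the best depth, about $d/\ln K$ | $2\Lambda$ |
| Unrestricted | $\Lambda$ |

At a given budget, full-width search thus reduces the error by a factor of order $d/\ln K$. Exactly one further factor of two is available.

**An optimal search.** Our algorithm tests whether a state's value exceeds a threshold. At each node it lowers the threshold by a random amount that is usually zero. A negative answer then settles a whole ball of states (Theorem 1).

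**A matching lower bound.** We construct an MDP in which action sequences are codewords for movements toward a hidden reward. The bound holds even with known transitions and noiseless rewards (Theorem 2).

**Every dimension.** Theorem 3 gives the complexity for all $d,K,\gamma$, up to a logarithm and a universal constant in the base.

**An interpretation.** Hide a prize of size $2\varepsilon$. Each step discounts it by about $2\varepsilon/\tau$. For the value to be Lipschitz, a prize at distance $\rho$ must therefore be reachable in about $\rho\tau/(2\varepsilon)$ steps. Kraft's inequality then suggests that the density of possible hiding places is at most
$$\Big(\int_{\mathbb R^d}e^{-\lambda\|x\|}dx\Big)^{-1}=e^{o(d)}\Lambda^d,\qquad \lambda=\frac{\tau\ln K}{2\varepsilon}.$$
This is the volume term in the *magnitude* of the cube at scale $\lambda$ (Leinster 2013, Barceló and Carbery 2018). The proofs do not rely on this interpretation.

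### 1.2. Related work

The lower bound of Shah, Xie and Xu follows the reduction from regression in Shah and Xie (2018). Zhao and Lai (2023) obtain the upper bound $\widetilde O((\tau/\varepsilon)^{d+2})$ for mixing MDPs with Lipschitz transition densities, so the exponent of $\varepsilon$ in Theorem 3 is expected. Their model excludes deterministic transitions. So does the classical complexity theory of Chow and Tsitsiklis (1989).

A recent preprint (arXiv:2612.24076) studies the value at one state under Lipschitz dynamics. It determines the logarithm of the cost up to a constant factor, with a deterministic lower bound. For learning at all states, we determine that logarithm up to an additive $o(d)$.

Lookahead is known to reduce the effect of approximation error (Efroni et al. 2020). Du, Yang and Wang (2024) show that, for misspecified sparse linear models, such a reduction costs exponentially many samples. The upper half of Proposition 1 is the standard contraction argument (Gordon 1995). We know of no earlier sharp constant for the present model.

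Several ingredients are borrowed. Threshold tests with a shared table come from game search (Plaat et al. 1996). Lipschitz upper bounds on values appear in Pazis and Parr (2013) and Yang, Ni and Wang (2019). Exponentially distributed radii come from graph decomposition (Linial and Saks 1993, Miller et al. 2013). The lower bound uses random binning in the manner of Slepian and Wolf (1973).

### 1.3. Organization

Section 2 sets up the problem. Section 3 presents the algorithm, and Section 4 states the lower bounds. Sections 5–7 prove the theorems, and Section 8 concludes. The appendix treats fixed-depth schemes.

## 2. Setup and Problem Statement

### 2.1. Formal Setup

We use the assumptions of Shah, Xie and Xu, with the reward bound and the Lipschitz constant both set to one. All norms on states are Euclidean unless marked otherwise.

**Assumption 1.** The state space is $[0,1]^d$, and there are $K\ge2$ actions. Action $a$ at state $s$ leads to a fixed state $s\circ a$ and gives an independent reward in $[-1,1]$ with mean $r(s,a)$. The optimal value function $V^*$ is $1$-Lipschitz.

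Here $\gamma\in(0,1)$, and $V^*$ is the unique bounded solution of
$$V(s)=\max_a\{r(s,a)+\gamma V(s\circ a)\}.\tag{1}$$
In particular, $|V^*|\le\tau$.

A learner with *budget* $T$ adaptively queries at most $T$ pairs $(s,a)$. Each query returns a reward and the next state. The learner is *$(\varepsilon,\delta)$-correct* if, on every MDP satisfying Assumption 1, its output obeys $\|\hat V-V^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$. Let $T^*$ be the least budget of such a learner.

The sharp results concern the following limit.

**Assumption 2.** The numbers $K$, $A$ and $\delta\in(0,1/2)$ are fixed, and $d\to\infty$. The parameters $\gamma,\varepsilon$ vary with $d$ so that $\varepsilon\le1/6$, $\tau/d\to\infty$ and $\tau/\varepsilon\le d^A$.

Let $\omega_d$ be the volume of the unit ball. By Stirling's formula, $\omega_d^{1/d}\le\sqrt{2\pi e/d}$, and the ratio of the two sides tends to one.

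### 2.2. Fixed-Depth Schemes

A *depth-$H$ scheme* chooses $m$ roots, possibly at random, before making any query. It queries only states reachable from a root in fewer than $H$ transitions. It is *full-width* if its budget is at least $mK^H$, enough to visit every leaf of every root's tree.

Algorithm 2 of Shah, Xie and Xu, with their parameters, is a depth-$H$ scheme. It is full-width once it runs $K^H$ simulations per root.

**Proposition 1.** *Let $\varepsilon<1$.*

*(a) Every $(\varepsilon,\delta)$-correct depth-$H$ scheme has*
$$m\ge\frac{1-2\delta}{\omega_d\,(\varepsilon(1-\gamma^H))^d}.$$

*(b) Let $\eta\in(0,1)$. Suppose every state is within $(1-\eta)\varepsilon(1-\gamma^H)$ of one of $m$ roots. Then full-width depth-$H$ search with nearest neighbor regression is $(\varepsilon,\delta)$-correct with budget*
$$2mK^H\Big\lceil\frac{2\tau^2}{\eta^2\varepsilon^2}\ln\frac{4mK^H}{\delta}\Big\rceil.$$

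### 2.3. Standard Tools

Besides Hoeffding's inequality, we use the following facts.

- *Ville.* A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.
- *Chernoff.* A binomial variable $X$ satisfies $\mathbb P(X\ge t)\le2^{-t}$ for $t\ge6\,\mathbb EX$.
- *Kraft.* If $\sum_iK^{-\ell_i}\le1$, there is a prefix-free code over $K$ letters with lengths $\ell_i$.
- *Kirszbraun (1934).* A Lipschitz map from a subset of $\mathbb R^k$ to $\mathbb R^k$ extends to $\mathbb R^k$ with the same constant.
- *Bretagnolle–Huber.* For any event $E$, $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Lattimore and Szepesvári 2020, Theorem 14.2).

## 3. Tree Search with Random Shifts

### 3.1. Algorithm

Work under Assumption 2 with $d$ large, and set
$$\eta=\sqrt{\frac d\tau},\quad\beta=\frac{\eta\varepsilon}{\tau},\quad g=\frac{(2-7\eta)\varepsilon}{\tau+1},\quad\lambda=\frac{\ln K+1/d}{g},\quad D=\frac{\sqrt2\,d}{\lambda}.$$
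Then $\eta\to0$, $D\to0$ and $\lambda\sim\tau\ln K/(2\varepsilon)$.

A *shift* is a random variable $\xi\in[0,D]$ whose tail $q(x)=\mathbb P(\xi\ge x)$ satisfies
$$q(x)=\frac{e^{-\lambda x}}{2d^2}\qquad(0<x\le D).$$

The remaining parameters are as follows.

- The depth $L$ is the least integer with $2\tau\gamma^L\le\eta\varepsilon$.
- The roots form a grid $\mathcal G$ of covering radius at most $\eta\varepsilon$, with $|\mathcal G|\le(\sqrt d/(\eta\varepsilon))^d$.
- The thresholds form the set $\Theta=\beta\mathbb Z\cap[-\tau-\beta,\tau+\beta]$.
- The number of repetitions is $J=\lceil\log_2(3|\mathcal G||\Theta|/\delta)\rceil$.

At most $U=2K^L|\mathcal G|$ states are reachable from $\mathcal G$ within $L$ steps. When a pair $(z,a)$ is first needed, we query it $n_0=\lceil2\beta^{-2}\ln(6KU/\delta)\rceil$ times and store the average reward $\hat r(z,a)$. Each of $L$, $|\Theta|$, $J$, $\ln U$ and $n_0$ is $d^{O(1)}$.

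**Algorithm 1.** All calls share one table, initially empty. The procedure $\mathrm{Test}(z,v,t)$ is:

1. If $v>\tau$, or some table entry $(z',v')$ has $v'+\|z-z'\|\le v$, return NO.
2. If $v<-\tau$ or $t=L$, return YES.
3. Draw a fresh shift $\xi$. For each action $a$ in turn, round $(v-\xi-\hat r(z,a)-\beta)/\gamma$ down to a multiple $v_a$ of $\beta$. If $\mathrm{Test}(z\circ a,v_a,t+1)$ returns YES, return YES at once.
4. Insert $(z,v-\xi)$ in the table and return NO.

For each $s\in\mathcal G$ and $v\in\Theta$, run $J$ *trials* $\mathrm{Test}(s,v,0)$. Let $\hat v(s)$ be the least $v$ for which some trial returns NO. At any state, output $\hat v(s)-(1-\eta)\varepsilon$, where $s$ is the nearest root.

We call a visit to step 3 an *expansion*. Large shifts are rare enough that no path accumulates too much of them. They are also common enough to prevent expansions from crowding together.

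### 3.2. Analysis

**Theorem 1.** *Under Assumption 2, Algorithm 1, stopped at a suitable budget $((1+o(1))\Lambda)^d$, is $(\varepsilon,\delta)$-correct.*

## 4. Minimax Lower Bounds

### 4.1. The Sharp Constant

**Theorem 2.** *Under Assumption 2, $T^*\ge((1-o(1))\Lambda)^d$. This holds even if the transitions are known and the rewards are noiseless.*

Let $T_1$ be the least budget of an $(\varepsilon,\delta)$-correct depth-one scheme. Let $T_{\rm fw}$ be the least budget of an $(\varepsilon,\delta)$-correct full-width scheme of any depth.

**Corollary 1.** *Under Assumption 2,*
$$(T^*)^{1/d}\sim\Lambda,\qquad T_{\rm fw}^{1/d}\sim2\Lambda,\qquad T_1^{1/d}\sim\frac{2d}{e\ln K}\Lambda.$$
*The second rate is attained at depth $\lceil d/\ln K\rceil$.*

### 4.2. Finite-Sample Analysis

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $d\ge1$, $K\ge2$, $\gamma\in(0,1)$, $\varepsilon\le1/6$ and $\delta\le1/8$. Put*
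$$H_*=\Big\lceil\frac d{\log_2K}\Big\rceil,\qquad M=K\Big(\frac{\sqrt d}{\varepsilon(1-\gamma^{H_*})}\Big)^d.$$
*Then*
$$c^d\,M\,\frac{\tau^2}{\varepsilon^2}\ln\frac1\delta\;\le\;T^*\;\le\;c^{-d}\,M\,\frac{\tau^2}{\varepsilon^2}\ln\frac M\delta.$$

For fixed $d$ and $K$, this gives $T^*=\widetilde\Theta((\tau/\varepsilon)^{d+2})$. The logarithms also match when $\tau\le1/\varepsilon$ and $\delta=\varepsilon$, the confidence level in the lower bound of Shah, Xie and Xu. When $d\ge\tau\log_2K$, the horizon disappears from the base of the exponential.

## 5. Proof of Theorem 1

Draw in advance the reward samples at all states reachable from $\mathcal G$ within $L$ steps. By Hoeffding's inequality, $|\hat r-r|\le\beta$ at all these states with probability at least $1-\delta/3$. We condition on such samples throughout this section.

**Lemma 1.** *A call at $(z,v)$ that returns NO has $V^*(z)\le v$. A trial with $v>V^*(s)+(2-3\eta)\varepsilon$ returns YES with probability at most $1/2$, conditionally on all earlier trials.*

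**Lemma 2.** *With probability at least $1-\delta/3$, there are at most $((1+o(1))\Lambda)^d$ expansions. The bound does not depend on the MDP.*

*Completing the proof of Theorem 1.* The largest threshold always receives NO. By Lemma 1 the smallest never does. Hence $\hat v(s)\ge V^*(s)$, and all $J$ trials at $\hat v(s)-\beta$ returned YES.

By Lemma 1 and a union bound over $\mathcal G\times\Theta$, with probability at least $1-\delta/3$ every root satisfies
$$0\le\hat v(s)-V^*(s)\le(2-3\eta)\varepsilon+\beta\le2(1-\eta)\varepsilon.$$
The output then has error at most $(1-\eta)\varepsilon$ at the roots, and at most $\varepsilon$ everywhere. Each expansion costs at most $Kn_0=d^{O(1)}$ queries, so Lemma 2 gives the budget. ∎

### 5.1. Proof of Lemma 1

We show by induction on return times that NO answers are valid and that each table entry $(z',v')$ has $V^*(z')\le v'$. Step 1 is valid because $V^*\le\tau$ and $V^*$ is Lipschitz. At step 4 every child has returned NO, so
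$$V^*(z)\le\max_a\{\hat r(z,a)+\beta+\gamma v_a\}\le v-\xi.$$

Now consider one trial. It visits each action sequence at most once, so we may draw in advance an independent shift for each sequence. Let $S_w$ be the sum of the shifts at the proper prefixes of $w$. Since
$$\mathbb Ee^{\lambda\xi}=1+\frac{\lambda D}{2d^2}\le e^{1/d}=\frac{e^{\lambda g}}K,$$
the process $\sum_{|w|=t}e^{\lambda(S_w-gt)}$ is a supermartingale started at $1$. Note that $\lambda g\ge\ln2$. By Ville's inequality, with probability at least $1/2$ we have $S_w\le g(|w|+1)$ for all $w$. On this event, the shifts along any path satisfy
$$\sum_{i<t}\gamma^i\xi_i=\sum_{j\ge1}(1-\gamma)\gamma^{j-1}\sum_{i<\min(j,t)}\xi_i\le g(\tau+1).\tag{2}$$

A YES answer comes from a chain of calls $(z_i,v_i)$, $0\le i\le t$, ending at step 2. Put $e_i=v_i-V^*(z_i)$, and let $r_i$ be the mean reward of the $i$th transition. The rounding rule gives $v_i\le\xi_i+r_i+3\beta+\gamma v_{i+1}$. Together with (1), this gives
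$$e_i\le\xi_i+3\beta+\gamma e_{i+1}.$$
At the last call, either $e_t<0$, or $t=L$ and $e_t\le2\tau$. So (2) implies
$$e_0\le g(\tau+1)+3\beta\tau+2\tau\gamma^L\le(2-3\eta)\varepsilon.\qquad∎$$

### 5.2. A Geometric Inequality

**Lemma 3.** *For any $z_1,\dots,z_n\in[0,1]^d$, not necessarily distinct,*
$$\sum_{i,j}q(\|z_i-z_j\|)\ge\frac{n^2\omega_d}{2d^2(1+D)^d}\Big(\frac d{e\lambda}\Big)^d.$$

*Proof.* Let $B_i$ be the ball of radius $D/2$ about $z_i$, and let $\nu=\omega_d(D/2)^d$ be its volume. These balls lie in a cube of side $1+D$. Cauchy–Schwarz, applied to the sum of their indicators, gives
$$\sum_{i,j}\mathrm{vol}(B_i\cap B_j)\ge\frac{n^2\nu^2}{(1+D)^d}.$$

Let $\rho=\|z_i-z_j\|$. If $\rho>D$, the intersection is empty. Otherwise it lies in a ball of radius $\frac12\sqrt{D^2-\rho^2}$. Put $x=\lambda\rho/d$, so that $\rho^2/D^2=x^2/2$. Since $2-x^2\le3-2x\le e^{2-2x}$,
$$\mathrm{vol}(B_i\cap B_j)\le\nu\Big(1-\frac{x^2}2\Big)^{d/2}\le\nu\Big(\frac e{\sqrt2}\Big)^de^{-\lambda\rho}\le2d^2\nu\Big(\frac e{\sqrt2}\Big)^dq(\rho).$$
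Combine the two displays and use $D/\sqrt2=d/\lambda$. ∎

### 5.3. Proof of Lemma 2

Number the expansions of all trials in the order in which they start. Let expansion $i$ have state $z_i$, threshold $v_i\in\Theta$ and shift $\xi_i$. Say that $i$ *covers* $(z,v)$ if $v_i=v$ and $\|z-z_i\|\le\xi_i$.

**Expansions are sparse.** Fix $(z,v)$, and let $I_i$ indicate that $i$ covers it. Just before $\xi_i$ is drawn, the conditional mean of $I_i$ is $p_i=\mathbf 1\{v_i=v\}\,q(\|z-z_i\|)$. The conditional mean of $e^{-I_i}$ is at most $e^{-p_i/2}$, so $\exp\sum_{i\le n}(p_i/2-I_i)$ is a supermartingale.

Apply Ville's inequality and a union bound over the at most $U|\Theta|$ possible pairs. With probability at least $1-\delta/3$, for all such pairs and all $n$,
$$\sum_{i\le n}p_i\le2\sum_{i\le n}I_i+2\ln(3U|\Theta|/\delta).$$

Suppose an earlier expansion $i$ covers $(z_j,v_j)$. It cannot already have returned NO, since its table entry would have stopped $j$ at step 1. So $i$ is one of at most $L$ ancestors of $j$, or it has returned YES. Let $y_j$ count the expansions of the second kind. For some $B=d^{O(1)}$ with $B\ge2$, we obtain
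$$\sum_{i<j:\;v_i=v_j}q(\|z_i-z_j\|)\le B(1+y_j)\quad\text{for every }j.\tag{3}$$

**Expansions with $y_j=0$.** Suppose $n$ of these share a threshold. By (3), the double sum of Lemma 3 over them is at most $n(1+2B)$. Hence
$$n\le d^{O(1)}\frac{(1+D)^d}{\omega_d}\Big(\frac{e\lambda}d\Big)^d=((1+o(1))\Lambda)^d.$$
Summing over thresholds costs another factor $d^{O(1)}$.

**Expansions with $y_j\ge1$.** Fix a threshold. Among the states of these expansions, choose a maximal set of centers with pairwise distances above $D/2$. Assign each expansion to a center within distance $D/2$. Each resulting group has diameter at most $D$. If $j$ is its last member, then (3) bounds its size by
$$1+\frac{B(1+y_j)}{q(D)}\le\frac{3By_j}{q(D)}.$$

A given expansion $i$ covers the last member of at most $7^d$ groups. Indeed, the balls of radius $D/4$ about their centers are disjoint and lie within distance $7D/4$ of $z_i$.

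Each trial has at most $L$ expansions that return YES, because YES passes directly to the root. Over all thresholds, the number of expansions with $y_j\ge1$ is therefore at most
$$\frac{3B\,7^d}{q(D)}\,LJ|\Theta||\mathcal G|\le e^{O(d)}\Big(\frac{\sqrt d}{\eta\varepsilon}\Big)^d.$$
Finally, $\sqrt d/(\eta\varepsilon)=\eta\tau/(\varepsilon\sqrt d)=o(\Lambda)$, so this count is negligible. ∎

## 6. Proof of Theorem 2

We build many MDPs with the same transitions, each with one hidden target. The main difficulty is to keep the value Lipschitz at every state while the rewards reveal a target only in a very small region.

### 6.1. Parameters and Moves

Fix $\alpha\in(0,1/2]$ and take $d$ large. Implied constants may depend on $\alpha,K,A$. Set
$$u=2(1+\alpha)\varepsilon,\quad k=\lceil\ln^2d\rceil,\quad b=\Big\lfloor\frac{d-\sqrt d}k\Big\rfloor,\quad\sigma=u\sqrt b\,\ln\frac1\gamma.$$
Then $u\le1/2$ and $d^{-A}\le\sigma\le d^{-1/2}$. A state consists of $b$ *blocks* $x_1,\dots,x_b\in[0,1]^k$ and a *register* of $m=d-bk\sim\sqrt d$ coordinates.

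Put
$$\ell_1=\Big\lfloor\frac{\sqrt k}\sigma\Big\rfloor,\quad\mu=\frac{\ln K}{(1+\alpha)^2\sigma},\quad N=\Big\lfloor\frac{\mu^k}{k!\,\omega_k}\Big\rfloor,\quad n_\ell=\min\big\{N,\;dK^{(\ell+2)/(1+\alpha)}\big\}.$$
We have $\ln N=O(k\ln d)$. Since $bk\sim d$ and $\ln(1/\gamma)\sim1/\tau$, Stirling's formula gives
$$N^{1/k}\sim\mu\sqrt{\frac e{2\pi k}}\sim\frac{\Lambda}{(1+\alpha)^3}.\tag{4}$$

The next lemma supplies the moves within one block. It is proved in Section 6.5.

**Lemma 4.** *There is a set $Y\subset[0,1]^k$ of $N$ points such that, for each integer $1\le\ell\le\ell_1$, some family $\mathcal F_\ell$ of at most $\lceil dn_\ell\rceil$ maps of $[0,1]^k$ to itself satisfies the following.*

*(a) Every $x\in[0,1]^k$ has at most $n_\ell$ points of $Y$ within distance $(\ell+1)\sigma$.*

*(b) Every $F\in\mathcal F_\ell$ is $(3/\alpha)$-Lipschitz and moves each point by at most $\ell\sigma$.*

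*(c) If $z\in Y$ and $\lfloor\|x-z\|/\sigma\rfloor=\ell$, then some $F\in\mathcal F_\ell$ has $\|F(x)-z\|=\|x-z\|-\ell\sigma$.*

### 6.2. Encoding Moves by Actions

Choose $\ell_0=O(\ln d)$ large enough that
$$b\sum_{\ell\ge\ell_0}\lceil dn_\ell\rceil K^{-\ell}\le2d^3K^2\sum_{\ell\ge\ell_0}K^{-\alpha\ell/(1+\alpha)}\le\frac12.$$
For large $d$ we have $\ell_0\le\ell_1$. By Kraft's inequality, there is a prefix-free code over the actions containing:

- one codeword of length one, called *wait*;
- one codeword of length $\ell$ for each triple $(j,\ell,F)$ with $j\le b$, $\ell_0\le\ell\le\ell_1$ and $F\in\mathcal F_\ell$.

Let $\mathcal W$ be the set of proper prefixes of codewords, including the empty word $\emptyset$. Since $n_\ell\le N$, we have $\ln|\mathcal W|=O(k\ln d)$.

Call a word $c=wa$ *complete* if $w\in\mathcal W$ and $c\notin\mathcal W$. If $c$ encodes $(j,\ell,F)$, let $\Phi_c$ apply $F$ to block $j$ and fix the other blocks. For every other complete word, let $\Phi_c$ be the identity.

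Define an auxiliary MDP on pairs $(x,w)$, where $x=(x_1,\dots,x_b)$ and $w\in\mathcal W$. Action $a$ leads to $(x,wa)$ if $wa\in\mathcal W$, and to $(\Phi_{wa}x,\emptyset)$ otherwise.

For a target $y\in Y^b$, set
$$W_y(x)=u\,\gamma^{\sum_j\|x_j-y_j\|/\sigma},\qquad\chi_y(x)=\min\Big\{1,\Big(\ell_0+1-\max_j\frac{\|x_j-y_j\|}\sigma\Big)_+\Big\}.$$
Waiting at $(x,\emptyset)$ earns $(1-\gamma)\chi_y(x)W_y(x)$. All other rewards are zero.

**The optimal value.** We claim that the value at $(x,\emptyset)$ is $W_y(x)$. We also claim that the value at $(x,w)$, for $w\ne\emptyset$, is the maximum of $\gamma^{|c|-|w|}W_y(\Phi_cx)$ over complete words $c$ extending $w$.

Equation (1) is immediate when $w\ne\emptyset$. At $w=\emptyset$ it reads
$$W_y(x)=\max\Big\{\big(\gamma+(1-\gamma)\chi_y(x)\big)W_y(x),\;\max_{c\ne\text{wait}}\gamma^{|c|}W_y(\Phi_cx)\Big\}.$$
By Lemma 4(b), no term exceeds $W_y(x)$. If every block is within $\ell_0\sigma$ of its target, waiting gives equality. Otherwise some block has $\lfloor\|x_j-y_j\|/\sigma\rfloor\in[\ell_0,\ell_1]$, and Lemma 4(c) gives equality. This proves both claims.

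**The action values.** The function $W_y$ is $b^{-1/2}$-Lipschitz in each block. By Cauchy–Schwarz it is $1$-Lipschitz in $x$.

Since $\Phi_c$ changes at most one block, $W_y\circ\Phi_c$ has Lipschitz constant at most $1+3/(\alpha\sqrt b)$. The value of waiting has Lipschitz constant at most $1+(1-\gamma)u/\sigma\le1+1/\sqrt b$.

Thus every optimal action value $Q_a(x,w)$ lies in $[0,u]$ and is $(1+o(1))$-Lipschitz in $x$, uniformly in $y,w,a$.

### 6.3. Embedding in the Cube

Give each $w\in\mathcal W$ a distinct binary label, repeat each bit $k$ times, and pad with zeros. This uses $O(\ln^5d)\le m$ coordinates before padding. We obtain points $p_w\in\{0,1\}^m$ at pairwise distances at least $\sqrt k$. Identify $(x,w)$ with the state $(x,p_w)$.

For a general state $(x,p)$, at most one $w$ has $t:=4\|p-p_w\|/\sqrt k<2$. Define the dynamics by three cases.

- If $t\le1$, every action has the same successor and reward as at $(x,w)$, except that actions $a\ne1$ pay a penalty $ut$.
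- If $1<t<2$, action $1$ behaves as at $(x,w)$, with penalty $u(t-1)$. The other actions lead to the center of the cube with reward zero.
- If there is no such $w$, all actions lead to the center with reward zero.

The center belongs to the third case, so its value is zero. The optimal values in the three cases are
$$\max\Big\{Q_1,\max_{a\ne1}Q_a-ut\Big\},\qquad\big(Q_1-u(t-1)\big)_+,\qquad0.$$
Because $0\le Q_a\le u$, these expressions agree at $t=1$ and at $t=2$. The value is therefore $(4u/\sqrt k)$-Lipschitz in $p$ and $(1+o(1))$-Lipschitz in $x$.

Divide all rewards by a common factor $1+o(1)$ to obtain an MDP $\mathcal M_y$ satisfying Assumption 1. For large $d$, its value at $(y,p_\emptyset)$ exceeds $2\varepsilon$.

### 6.4. Completing the Proof of Theorem 2

Let $\mathcal M_0$ have the same transitions and penalties, but no waiting reward. Its optimal value is identically zero.

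A query at $(x,p)$ distinguishes $\mathcal M_y$ from $\mathcal M_0$ only if $\chi_y(x)>0$. By Lemma 4(a), this happens for at most $n_{\ell_0}^b$ of the $N^b$ targets.

Run a learner with budget $T$ on $\mathcal M_0$. For some $y$, it makes a distinguishing query with probability at most $T(n_{\ell_0}/N)^b$. Without such a query, it gives the same output on $\mathcal M_y$ when run with the same internal randomness. One of the two runs then has error above $\varepsilon$. Correctness therefore requires
$$T\ge(1-2\delta)(N/n_{\ell_0})^b.$$

Now $n_{\ell_0}^b=d^{O(b)}=e^{o(d)}$ and $\Lambda^m=e^{o(d)}$. By (4),
$$T^{1/d}\ge(1-o(1))\frac{\Lambda}{(1+\alpha)^3}.$$
Since $\alpha$ is arbitrary, the theorem follows. ∎

### 6.5. Proof of Lemma 4

Let $X\subset[0,1]^k$ be a $\sigma$-net with $\ln|X|=O(k\ln d)$. Put $R_\ell=(1+\alpha)(\ell+2)\sigma$, and let $B(x,R)$ denote a closed ball. Every ball of radius $(1+\alpha)(\ell+1)\sigma$ centered in the cube lies in $B(x',R_\ell)$ for some $x'\in X$.

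**The points.** Draw $N$ independent uniform points. The expected number in $B(x',R_\ell)$ is at most
$$N\omega_kR_\ell^k\le\frac{(\mu R_\ell)^k}{k!}\le e^{\mu R_\ell}=K^{(\ell+2)/(1+\alpha)}.$$
By Chernoff's bound, the number exceeds $n_\ell$ with probability at most $2^{-d}$. There are only $e^{o(d)}$ pairs $(x',\ell)$. So some set $Y$ has $|Y\cap B(x',R_\ell)|\le n_\ell$ for all of them, which gives (a).

**Isolating a point.** For each $\ell$, draw $\lceil dn_\ell\rceil$ independent subsets $Z\subset Y$, keeping each point with probability $1/n_\ell$. For $z\in Y\cap B(x',R_\ell)$,
$$\mathbb P\big(Z\cap B(x',R_\ell)=\{z\}\big)\ge\frac1{n_\ell}\Big(1-\frac1{n_\ell}\Big)^{n_\ell-1}\ge\frac1{en_\ell}.$$
The probability that no subset isolates $z$ in this way is at most $e^{-d/e}$. There are $e^{o(d)}$ triples $(x',z,\ell)$, so we can fix subsets that succeed for all of them.

**The maps.** Fix $\ell$ and one of its subsets $Z$. Let $E$ be the set of $x\in[0,1]^k$ such that:

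- exactly one point $z(x)\in Z$ lies within $(1+\alpha)(\ell+1)\sigma$ of $x$;
- this point satisfies $\ell\sigma\le\|x-z(x)\|<(\ell+1)\sigma$.

For $x\in E$, let $f(x)$ be the projection of $z(x)-x$ onto $B(0,\ell\sigma)$.

Take $x,\tilde x\in E$. If $z(x)=z(\tilde x)$, then $\|f(x)-f(\tilde x)\|\le\|x-\tilde x\|$. Otherwise $\|x-\tilde x\|>\alpha(\ell+1)\sigma$, while $\|f(x)-f(\tilde x)\|\le2\ell\sigma$. Hence $f$ is $(2/\alpha)$-Lipschitz on $E$.

Extend $f$ by Kirszbraun's theorem, taking $f=0$ if $E$ is empty, and project its values onto $B(0,\ell\sigma)$. Let $F(x)$ be the projection of $x+f(x)$ onto the cube. These maps form $\mathcal F_\ell$ and satisfy (b).

For $x,z$ as in (c), some subset isolates $z$, so that $x\in E$ and $z(x)=z$. Its map moves $x$ exactly $\ell\sigma$ along the segment toward $z$. ∎

## 7. Proof of Theorem 3

**Upper bound.** Apply Proposition 1(b) with $\eta=1/2$, $H=H_*$ and a grid of $m=\lceil\sqrt d/(\varepsilon(1-\gamma^{H_*}))\rceil^d$ roots. Since $K^{H_*}\le2^dK$, we have $mK^{H_*}\le4^dM$, and the bound follows.

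**Dynamics for the lower bound.** Center the cube at the origin. Let $p\ge1$ be the largest integer with $2^{p+1}-3\le\lfloor K/2\rfloor$. Then $4p\ge p+3\ge\log_2K$. Put
$$u=3\varepsilon,\qquad g=u/\tau,\qquad h=2g\sqrt d/p.$$

Let $P$ add $h$ to the first coordinate and clip to the cube. Let $R(x)=(x_2,\dots,x_d,-x_1)$. Both maps are $1$-Lipschitz, and $R^{2d}$ is the identity.

Let $\lceil K/2\rceil$ of the actions apply $R$. Assign to the remaining actions all other nonempty words in $P,R$ of length at most $p$, with repetitions if needed. A word of length $n$ can then be executed in at most $\lceil n/p\rceil$ steps.

During $2d$ applications of $R$, each of $\pm x_1,\dots,\pm x_d$ occupies the first position. By inserting copies of $P$, we can move every coordinate of $x$ to within $h$ of the corresponding coordinate of a target $y$, without overshooting. This word has length at most $2d+\|x-y\|_1/h$. With $\rho=\|x-y\|$, it takes
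$$n\le1+\frac{2d}p+\frac\rho{2g}\tag{5}$$
steps and ends within distance $h\sqrt d=2gd/p$ of $y$.

**Values and rewards.** Define
$$\phi(x)=(u-\|x-y\|)_+,\qquad W(x)=\sup_w\gamma^{|w|}\phi(x\circ w),$$
where $w$ ranges over finite action sequences, including the empty one. Then $W$ is $1$-Lipschitz, takes values in $[0,u]$, and has $W(y)=u$. It satisfies
$$W(x)=\max\Big\{\phi(x),\;\gamma\max_aW(x\circ a)\Big\}.$$

Discounting for $n$ steps loses at most $ng$. So by (5), the second term is at least $u-\rho/2-g(1+4d/p)$. It follows that $W(x)=\gamma\max_aW(x\circ a)$ whenever
$$\rho\ge\rho_0:=u\min\{1,\,(2+8d/p)/\tau\}.$$
We have $2+8d/p\le34H_*$ and $1-\gamma^{H_*}\ge\frac12\min\{1,H_*/\tau\}$. Hence $\rho_0\le204\,\varepsilon(1-\gamma^{H_*})$.

Choose one of the $\lceil K/2\rceil$ rotation actions, $a^*$. At states with $\|x-y\|<\rho_0$, give it mean reward $W(x)-\gamma W(Rx)$. Give every other pair mean zero. Then $W$ solves (1). Since $W(Rx)\ge\gamma^{2d-1}W(x)$, all means lie in $[0,\min\{u,2dg\}]$.

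**Information.** Let all rewards take the values $\pm1$, and compare with the MDP in which every mean is zero. The divergence of a mean-zero reward from one with mean $r\le1/2$ is $-\frac12\ln(1-r^2)\le r^2$.

Take $y$ and $a^*$ uniformly at random. A given query has nonzero mean with probability at most $2\omega_d\rho_0^d/K$. By the chain rule, the divergence from the zero-mean transcript law to the alternative one is, on average, at most
$$T\cdot\frac{2\omega_d\rho_0^d}K\cdot4d^2g^2.$$

The two values at $y$ differ by $3\varepsilon$. By the Bretagnolle–Huber inequality, correctness forces every one of these divergences to be at least $\ln(1/(4\delta))\ge\frac13\ln(1/\delta)$. Therefore
$$T\ge\frac{K\tau^2\ln(1/\delta)}{216\,d^2\varepsilon^2\,\omega_d\rho_0^d}.$$
The bounds on $\omega_d$ and $\rho_0$ complete the proof. ∎

## 8. Conclusion

In the model of Shah, Xie and Xu, deep search provably saves samples, and its benefit has an exact limit. For high dimension and a long horizon, well-tuned full-width search with nearest neighbors has twice the minimax error. Search with random shifts attains the minimax error.

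The sharp constant is proved only under Assumption 2, and the resulting sample bound ignores factors $e^{o(d)}$. When $\tau$ is comparable to $d$, Theorem 3 gives the order of the base, but its exact value remains open. We have not treated stochastic transitions or two-player games.

## Appendix A. Proof of Proposition 1

**Part (a).** Take $u\in(\varepsilon,1]$ and put $\rho=u(1-\gamma^H)$. By averaging over the cube, some point $z$ has a root within distance $\rho$ with probability at most $m\omega_d\rho^d$. Let
$$W(s)=u-\min\{\|s-z\|,\rho\}.$$

Define two MDPs, indexed by a sign, in which all actions behave alike.

- If $W(s)\le\gamma u$, move along the segment from $s$ to $z$, stopping at distance $u-W(s)/\gamma$ from $z$. The reward is zero, and $W$ is multiplied by $1/\gamma$.
- Otherwise, stay at $s$ and receive $\pm(1-\gamma)W(s)$.

Their optimal values are $\pm W$, so both satisfy Assumption 1.

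If no root is within $\rho$ of $z$, a state at depth $j<H$ has $W=\gamma^{H-j}u\le\gamma u$. The two MDPs then give identical observations, although their values at $z$ differ by more than $2\varepsilon$. Thus $1-m\omega_d\rho^d\le2\delta$. Let $u\downarrow\varepsilon$.

**Part (b).** The trees have at most $2mK^H$ edges. Divide the stated budget equally among them. By Hoeffding's inequality, with probability at least $1-\delta$ every average reward is within $\eta\varepsilon/\tau$ of its mean.

Consider the operator that backs up a function through each empirical tree and assigns to every state the result at its nearest root. It is a $\gamma^H$-contraction. The uniform error $e$ of its fixed point satisfies
$$e\le(1-\eta)\varepsilon(1-\gamma^H)+\eta\varepsilon(1-\gamma^H)+\gamma^He.$$
The three terms come from the nearest neighbor step, the rewards and the leaves. Hence $e\le\varepsilon$. ∎

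## Appendix B. Proof of Corollary 1

Theorems 1 and 2 give the rate for $T^*$. For the other two rates, define
$$G(H)=\sqrt{\frac d{2\pi e}}\cdot\frac{\tau K^{H/d}}{\varepsilon H}.$$
Its minimum over real $H>0$ is $2\Lambda$, attained at $H=d/\ln K$. Also $G(1)\sim2d\Lambda/(e\ln K)$.

**Lower bounds.** Use Proposition 1(a) and $1-\gamma^H\le H/\tau$. A correct full-width depth-$H$ scheme has $T^{1/d}\ge(1-2\delta)^{1/d}G(H)$.

For a general depth-one scheme, which may query only some of its roots, use the two MDPs of Appendix A with $H=1$, modified as follows. Every action stays in place and earns $\pm(1-\gamma)W(s)$ when $\|s-z\|<\rho$, as before; outside this ball the transition reveals $z$, so we count every chosen root as costing at least one query. With this convention, which is part of the definition of $T_1$, we have $T\ge m$, and Proposition 1(a) gives $T_1^{1/d}\ge(1-o(1))G(1)$.

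**Upper bounds.** Let $H$ be $1$ or $\lceil d/\ln K\rceil$, and put
$$\rho=(1-1/d)\,\varepsilon(1-\gamma^H).$$
Then $\rho\sim\varepsilon H/\tau\to0$.

The cube has a $(\rho/d)$-net of size $e^{O(d\ln d)}$. Draw
$$m=O(d\ln d)\,\frac{(1+2\rho)^d}{\omega_d(\rho-\rho/d)^d}=\frac{e^{o(d)}}{\omega_d\rho^d}$$
uniform points from $[-\rho,1+\rho]^d$. By a union bound, with positive probability every net point is within $\rho-\rho/d$ of one of them. Their projections onto the cube then have covering radius at most $\rho$.

Proposition 1(b) with $\eta=1/d$ now gives a correct scheme with $T^{1/d}\le(1+o(1))G(H)$. ∎
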